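\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title[Incremental Statistics at Every Window Size]
{Normal Approximation of Incremental Statistics at Every Window Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A function of $k$ consecutive observations is incremental if it is conditionally
centered in both its first and its last argument. We ask how large $k$ may be,
relative to the sample size, before the associated sliding-window test loses its
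normal calibration. After self-normalization, window length turns out to impose no
restriction. We prove a Berry--Esseen inequality in which $k$ does not appear and
the sum of squares need not be concentrated. It holds, with an absolute constant,
for independent data and for every Markov chain of order at most $k-2$, without
stationarity or mixing. For nondegenerate functions with $p>2$ moments, the exact
worst-case rate for $N$ windows is $N^{1/p-1/2}$. In particular, three moments give
$N^{-1/6}$ rather than the classical $N^{-1/2}$. The self-normalized statistic is
also asymptotically independent of all sums over shorter windows, which gives
chi-square tests that combine arbitrary window sizes. Centering at only one end of
the window does not suffice.
\end{abstract}

\maketitle

\section{Introduction}

A sample $X_1,\ldots,X_n$ contains $N=n-k+1$ windows of length $k$. A window
function $f$ gives rise to the sums
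\[
S=\sum_{j=1}^N f(X_j,\ldots,X_{j+k-1}),\qquad
V=\sum_{j=1}^N f(X_j,\ldots,X_{j+k-1})^2 .
\]
For i.i.d.\ data, Alhakim \cite{A1}, building on \cite{AKM}, singles out the
functions that integrate to zero in each endpoint variable. These
\emph{incremental} functions make up the eigenvalue-one space $\mathcal L_1$ of the
covariance operator of the windows, and they are orthogonal to all functions of
shorter windows. The construction is extended to stationary Markov chains in
\cite{A2}. In both papers $k$ is fixed as $n$ grows.

Several general theories allow the window to grow. For summands of order one and
variance of order $N$, the central limit theorem for $m$-dependent arrays
\cite{Janson} requires $k=o(\sqrt N)$. The corresponding Berry--Esseen bounds,
with or without self-normalization \cite{ChenShao,Zhang}, contain powers of $k$.
Incremental sums are martingales, and martingale theory \cite{FanShao,HallHeyde}
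reaches $k=o(N)$, where $V$ still obeys a law of large numbers. Once $k$ is
comparable to $n$, however, the sample contains only a bounded number of disjoint
windows, and $V$ may remain random. It is natural to ask how long the window can be
before a test based on an incremental function loses its normal calibration.

We show that there is no limit, provided that $S$ is divided by $\sqrt V$. If $f$
is incremental and $|f|\le1$, then for all $2\le k\le n$ and all $\lambda>0$,
\begin{equation}\label{E:intro}
\sup_x\bigl|\PP(S/\sqrt V\le x)-\Phi(x)\bigr|
\le C\bigl\{\lambda^{-1}+\PP(V<\lambda^2)\bigr\},
\end{equation}
where $C$ is an absolute constant. Thus the statistic is close to normal whenever
$V$ is large with high probability, even if all the windows share all but a
vanishing fraction of their entries. Theorem~\ref{T:main} proves this for unbounded
functions as well, and for every Markov chain of order at most $k-2$. No inequality
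like \eqref{E:intro} holds for general martingales, as one sees by stopping a
random walk when it is unusually high.

The proof also strengthens the orthogonality in \cite{A1} to asymptotic
independence from all sums over shorter windows. We use it to combine tests across
window sizes, and to determine what happens to the deterministic normalization of
\cite{A1} when the window is long. Finally, we show that the error bound has the
correct order in every moment class. With long windows the error is governed by the
size of the largest summand, and it can be much larger than the Lyapunov ratio.

Section 2 sets out the framework. Section 3 proves the normal approximation and the
independence statement. Section 4 contains the applications, Section 5 the lower
bounds, and Section 6 two open directions. A Fourier estimate is proved in the
appendix.

\section{The Overlapping Framework and Self-Normalization}

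\subsection{Incremental window statistics}

Let $X=(X_1,\ldots,X_n)$ have entries in a standard Borel space, and let
$2\le k\le n$. For $1\le j\le N$, put $j^*=j+k-1$ and $Y_j=(X_j,\ldots,X_{j^*})$.
The interior of this window divides the sample into three parts,
\[
A_j=(X_1,\ldots,X_j),\qquad M_j=(X_{j+1},\ldots,X_{j^*-1}),\qquad
F_j=(X_{j^*},\ldots,X_n).
\]
Our standing assumption is that
\begin{equation}\label{E:M}
A_j\text{ and }F_j\text{ are conditionally independent given }M_j,
\qquad 1\le j\le N.
\end{equation}
It holds for independent observations, and for any Markov chain of order at most
$k-2$, with arbitrary initial law and time-dependent transitions.

\begin{definition}
Integrable real variables $D_j=f_j(Y_j)$, $1\le j\le N$, are \emph{incremental} if
\begin{equation}\label{E:inc}
\E[D_j\mid X_j,M_j]=0\qquad\text{and}\qquad \E[D_j\mid M_j,X_{j^*}]=0 .
\end{equation}
A \emph{shorter-window sum} is a variable
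$U=\sum_{j=1}^{N+1}u_j(X_j,\ldots,X_{j+k-2})$, where the $u_j$ are arbitrary real
measurable functions.
\end{definition}

For i.i.d.\ data and $f_j=f\in L^2$, condition \eqref{E:inc} says that
$f\in\mathcal L_1$. The stationary Markov version is in \cite{A2}. Under
\eqref{E:M}, incremental variables are martingale differences in both directions of
time. For such variables we write
\[
S=\sum_jD_j,\qquad V=\sum_jD_j^2,\qquad T=\frac S{\sqrt V},\qquad
\kappa=\sup_x|\PP(T\le x)-\Phi(x)|,
\]
with $T=0$ when $V=0$. The letter $Z$ denotes a standard normal variable, and
$C,c$ denote positive absolute constants that may change from line to line.

\subsection{The size of the summands}

Throughout, $b>0$ is any number such that
\begin{equation}\label{E:b}
\sum_{j=1}^N\E\bigl[|D_j|\,\one\{|D_j|>b\}\bigr]\le b .
\end{equation}
One may take $b=\max_j\|D_j\|_\infty$, or $b=(\sum_j\E|D_j|^p)^{1/p}$ for any
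$p\ge1$. Since $\E\max_j|D_j|\le2b$, we think of $b$ as the size of the largest
summand.

\subsection{Solutions of the Stein equation}

For $y\in\R$, let
\[
\psi_y(w)=\sqrt{2\pi}\,e^{w^2/2}\,\Phi(w\wedge y)\bigl(1-\Phi(w\vee y)\bigr),
\]
so that $\psi_y'(w)-w\psi_y(w)=\one\{w\le y\}-\Phi(y)$ for $w\ne y$. We use the
following standard facts \cite[Lemmas 2.2 and 2.3]{CGS}: we have
$0<\psi_y\le\min(1,1/|y|)$ and $|\psi_y'|\le1$, and $w\psi_y(w)$ is increasing. The
limits of $w\psi_y(w)$ at $-\infty$ and $+\infty$ are $\Phi(y)-1$ and $\Phi(y)$.

Consequently $q_y=(w\psi_y)'$ is a probability density. By the differential
equation, $\psi_y$ increases to the left of $y$ and decreases to the right. Hence
$w\psi_y'(w)$ can be positive only between $0$ and $y$, and
\begin{equation}\label{E:q}
0\le q_y(w)\le1+\min(|w|,|y|).
\end{equation}

If $h(z)=\int e^{\ii\xi\cdot z}\mu(d\xi)$ for a finite complex measure $\mu$, we
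write $\|h\|_{\mathbb A}$ for the total variation of $\mu$. By a \emph{weight} we
mean a $C^1$ function $\omega:\R\to\mathbb C$ that vanishes on $(-\infty,1/2]$ and
satisfies $|\omega(v)|\le1$ and $|v\omega'(v)|\le4$. The next lemma is proved in
Appendix~\ref{S:app}.

\begin{lemma}\label{L:fourier}
Let $\omega$ be a weight, and let
$h_y(s,v)=\omega(v)v^{-1/2}\psi_y(s/\sqrt v)$, with $h_y=0$ for $v\le1/2$. Then
$\|h_y\|_{\mathbb A}\le C$ for every $y\in\R$.
\end{lemma}

\section{Normal Approximation Without Restrictions on the Window}

\subsection{Resampling the two sides of a window}

Changing one observation can alter $k$ summands. To avoid this cost we use a mixed
difference that isolates a single summand.

Fix $j$, and drop it from $A_j,M_j,F_j$. Construct $A'$ and $F'$ so that, given
$M$, the variables $A,A',F,F'$ are independent, $A'$ has the law of $A$, and $F'$
has the law of $F$. By \eqref{E:M}, each of the four \emph{corners}
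\[
(A,M,F),\qquad(A,M,F'),\qquad(A',M,F),\qquad(A',M,F')
\]
has the law of $X$. For a function $G$ of the sample, define
\[
\square_jG=G(A,M,F)-G(A,M,F')-G(A',M,F)+G(A',M,F').
\]
Apart from $Y_j$, every window of length at most $k$ lies within $(A,M)$ or within
$(M,F)$. Therefore
\begin{equation}\label{E:local}
\square_jS=\square_jD_j,\qquad\square_jV=\square_j(D_j^2),\qquad\square_jU=0
\end{equation}
for every shorter-window sum $U$. Let $m_j$ be the largest of the four corner
values of $|D_j|$. From \eqref{E:inc} and \eqref{E:local} we obtain
\begin{equation}\label{E:corner}
\E[\square_jS\mid X]=D_j,\qquad|\square_jS|\le4m_j,\qquad|\square_jV|\le2m_j^2 .
\end{equation}

In Stein's method for local dependence, one removes enough terms from a sum to make
the rest independent of $D_j$. The variable $G-\square_jG$ need not be independent
of $D_j$. The following lemma shows that the resulting errors, \emph{summed over all
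windows}, have only the size of one summand.

\begin{lemma}\label{L:key}
For every measurable $\R^d$-valued function $G$ of the sample,
\[
\sum_{j=1}^N\bigl|\E[D_j\,h(G-\square_jG)]\bigr|\le5b\,\|h\|_{\mathbb A}.
\]
\end{lemma}

\begin{proof}
It is enough to treat $h(z)=e^{\ii\xi\cdot z}$. Put $W=e^{\ii\xi\cdot G}$, and
define
\begin{align*}
\Delta_j^-&=\E[W\mid X_j,\ldots,X_n]-\E[W\mid X_{j+1},\ldots,X_n],\\
\Delta_j^+&=\E[W\mid X_1,\ldots,X_{j^*}]-\E[W\mid X_1,\ldots,X_{j^*-1}].
\end{align*}
These are backward and forward martingale increments of one variable of modulus
one. Thus
\begin{equation}\label{E:bessel}
|\Delta_j^\pm|\le2,\qquad\sum_j\|\Delta_j^-\|_2^2\le1,\qquad
\sum_j\|\Delta_j^+\|_2^2\le1 .
\end{equation}

Fix $j$, and let $\Theta$ be the complex conjugate of $W(A',M,F')$. By the
definition of $\square_j$,
\[
h(G-\square_jG)=W(A,M,F')\,W(A',M,F)\,\Theta .
\]
Given $(Y_j,A',F')$, the variables $A$ and $F$ are independent. Their laws are
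those of $A$ given $(X_j,M)$ and of $F$ given $(M,X_{j^*})$. Integrating them out,
we get
\begin{equation}\label{E:factor}
\E[D_jh(G-\square_jG)]=\E\bigl[D_j\,u(X_j,M,F')\,v(A',M,X_{j^*})\,\Theta\bigr],
\end{equation}
where, by \eqref{E:M},
\[
u(X_j,M,F)=\E[W\mid X_j,M,F],\qquad v(A,M,X_{j^*})=\E[W\mid A,M,X_{j^*}].
\]

Write $u_0(M,F)=\E[W\mid M,F]$ and $v_0(A,M)=\E[W\mid A,M]$. Since $D_j$ has
conditional mean zero given $(M,X_{j^*},A',F')$, we may subtract $u_0(M,F')$ from
the factor $u$ in \eqref{E:factor}. Since $D_j$ also has conditional mean zero given
$(X_j,M,A',F')$, we may then subtract $v_0(A',M)$ from the factor $v$. Hence
\[
\E[D_jh(G-\square_jG)]
=\E\bigl[D_j\,\Delta_j^-(A,M,F')\,\Delta_j^+(A',M,F)\,\Theta\bigr].
\]
Every corner has the law of $X$, so the modulus of this expression is at most
\[
b\,\|\Delta_j^-\|_2\|\Delta_j^+\|_2+4\,\E\bigl[|D_j|\one\{|D_j|>b\}\bigr].
\]
Sum over $j$, and use the Cauchy--Schwarz inequality with \eqref{E:bessel} and
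\eqref{E:b}.
\end{proof}

We also need to compare the resampled squares with the observed value of $V$.

\begin{lemma}\label{L:squares}
We have $\sum_j\E[m_j\one\{m_j>b\}]\le4b$. Moreover, there is a variable $\Xi\ge0$
with $\E\Xi\le10$ such that
\[
\sum_j\E\bigl[m_j^2\one\{m_j\le b\}\mid X\bigr]\le9V+b^2\Xi .
\]
\end{lemma}

\begin{proof}
The first claim follows by applying \eqref{E:b} at each corner. For the second, let
$\zeta_j=\min(D_j^2/b^2,1)$. The sum in question is at most
$b^2(Q_0+Q_1+Q_2+Q_3)$, where $Q_0=\sum_j\zeta_j\le V/b^2$ and
\[
Q_1=\sum_j\E[\zeta_j\mid X_j,M_j],\quad
Q_2=\sum_j\E[\zeta_j\mid M_j,X_{j^*}],\quad
Q_3=\sum_j\E[\zeta_j\mid M_j].
\]

Suppose that $Q$ is a sum of adapted $[0,1]$-valued variables, and that
$\widetilde Q$ is its compensator, the sum of their one-step conditional means. The
inequality $e^{-z}\le1-z/2$ on $[0,1]$ and successive conditioning give
$\E e^{\widetilde Q/2-Q}\le1$. Therefore $\E(\widetilde Q-2Q)_+\le2$.

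By \eqref{E:M}, $Q_1$ is the compensator of $Q_0$ for the forward filtration
$\sigma(X_1,\ldots,X_{j^*})$. Likewise, $Q_2$ and $Q_3$ are the compensators of
$Q_0$ and $Q_1$ for the backward filtration $\sigma(X_j,\ldots,X_n)$. Thus
\[
Q_1\le2Q_0+\Xi_1,\qquad Q_2\le2Q_0+\Xi_2,\qquad Q_3\le2Q_1+\Xi_3,
\]
with $\Xi_i\ge0$ and $\E\Xi_i\le2$. Take $\Xi=3\Xi_1+\Xi_2+\Xi_3$.
\end{proof}

\subsection{A smoothed estimate}

For $\eta>0$, define the smoothed indicator
\[
\ell_{x,\eta}(w)=\frac1\eta\int_x^{x+\eta}\one\{w\le y\}\,dy .
\]

\begin{proposition}\label{P:smooth}
There is an absolute constant $C_1\ge1$ with the following property. Suppose that
$b\le1/4$, $b\le\eta\le1$ and $|x|\le b^{-1/2}+1$. Then, for every weight $\omega$
and every shorter-window sum $U$,
\[
\Bigl|\E\bigl[\bigl(\ell_{x,\eta}(T)-\E\ell_{x,\eta}(Z)\bigr)\,
\omega(V)e^{\ii U}\bigr]\Bigr|
\le C_1\Bigl(b+\kappa\sqrt b+\frac{\kappa b}\eta\Bigr).
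\]
\end{proposition}

\begin{proof}
Put $L=b^{-1/2}+2$. Let $\psi$, $q$ and $h$ be the averages of $\psi_y$, $q_y$ and
$h_y$ over $y\in[x,x+\eta]$. Then $\psi'$ is Lipschitz, and
$\psi''=q-\eta^{-1}\one_{[x,x+\eta]}$ almost everywhere. The Stein equation gives
\begin{equation}\label{E:stein}
V\partial_sh(S,V)-Sh(S,V)
=\omega(V)\bigl(\ell_{x,\eta}(T)-\E\ell_{x,\eta}(Z)\bigr).
\end{equation}
For $v\ge1/2$ we have $|h|\le\sqrt2$ and $|\partial_sh|\le1/v$. Writing
$w=s/\sqrt v$, we also have
\[
\partial_s^2h=\omega v^{-3/2}\psi''(w),\qquad
\partial_vh=\omega'v^{-1/2}\psi(w)-\tfrac12\omega v^{-3/2}q(w).
\]
By \eqref{E:q}, it follows that
\begin{equation}\label{E:derivs}
\begin{split}
|\partial_s^2h|&\le v^{-3/2}\bigl(1+\min(|w|,L)+\eta^{-1}\one_{[x,x+\eta]}(w)\bigr),\\
|\partial_vh|&\le Cv^{-3/2}\bigl(1+\min(|w|,L)\bigr).
\end{split}
\end{equation}

Define the remainder
\[
r_j=h(S-\square_jS,\,V-\square_jV)-h(S,V)+(\square_jS)\,\partial_sh(S,V).
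\]
Since $|D_j\partial_sh(S,V)|\le\sqrt2$, each of the three terms of $D_jr_j$ is
integrable. Using $\E[\square_jS\mid X]=D_j$, we find
\begin{multline*}
\E\bigl[\bigl(V\partial_sh(S,V)-Sh(S,V)\bigr)e^{\ii U}\bigr]\\
=\sum_j\E[D_jr_je^{\ii U}]
-\sum_j\E\bigl[D_j\,h(S-\square_jS,V-\square_jV)\,e^{\ii U}\bigr].
\end{multline*}
Apply Lemma~\ref{L:key} to $G=(S,V,U)$ and the function $h_y(s,v)e^{\ii u}$,
recalling that $\square_jU=0$, and average over $y$. By Lemma~\ref{L:fourier}, the
last sum has modulus at most $Cb$. In view of \eqref{E:stein}, it remains to bound
$\sum_j\E|D_jr_j|$.

\medskip\noindent\emph{(i) The terms with $m_j>b$.}
We always have $|D_jr_j|\le2\sqrt2\,|D_j|+\sqrt2\,|\square_jS|\le Cm_j$. By
Lemma~\ref{L:squares}, these terms contribute at most $Cb$.

\medskip\noindent\emph{(ii) The terms with $m_j\le b$.}
Here $|\square_jV|\le1/8$, so $r_j=0$ if $V<1/4$. If $V\ge1/4$, move from $(S,V)$
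to $(S-\square_jS,V)$, and then to $(S-\square_jS,V-\square_jV)$. On the first
segment $|w-T|\le8b\le2$. On the second, $v\ge V/2$ and $|w|\le\sqrt2(|T|+2)$.
Taylor's formula, with \eqref{E:corner} and \eqref{E:derivs}, gives
$|r_j|\le Cm_j^2V^{-3/2}\Lambda$, where
\[
\Lambda=1+\min(|T|,L)+\eta^{-1}\one\{x-8b\le T\le x+\eta+8b\}.
\]
This is a function of $X$, and $1\le\Lambda\le C/b$. By Lemma~\ref{L:squares}, the
terms under consideration contribute at most
\[
Cb\,\E\bigl[\Lambda V^{-3/2}(9V+b^2\Xi)\one\{V\ge1/4\}\bigr]
\le Cb\,\E\Lambda+Cb^2\,\E\Xi\le Cb\,\E\Lambda .
\]
Finally, $\E\min(|T|,L)\le1+2L\kappa$, and the event in the definition of $\Lambda$
has probability at most $17\eta+2\kappa$. Thus
$\E\Lambda\le C(1+\kappa b^{-1/2}+\kappa/\eta)$, as required.
\end{proof}

\subsection{The Berry--Esseen inequality}

We can now prove the main result. Its second part says that $T$ is nearly
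independent of its own normalizer and of all shorter-window sums.

\begin{theorem}\label{T:main}
Assume \eqref{E:M}, \eqref{E:inc} and \eqref{E:b}. For $\lambda>0$, put
\[
\delta=\frac b\lambda+\PP(V<\lambda^2).
\]
There is an absolute constant $C$ for which the following hold.
\begin{enumerate}
\item[(a)] $\displaystyle\sup_x|\PP(T\le x)-\Phi(x)|\le C\delta$.
\item[(b)] Let $U$ be any shorter-window sum. Let $\omega:[0,\infty)\to\mathbb C$
be $C^1$ on $(0,\infty)$, with $|\omega(v)|\le1$ and $|v\omega'(v)|\le1$. Then
\[
\sup_x\Bigl|\E\bigl[\bigl(\one\{T\le x\}-\Phi(x)\bigr)\,
\omega(V)e^{\ii U}\bigr]\Bigr|\le C\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By scaling we may take $\lambda=1$. We may also assume $b\le(4C_1)^{-2}$, since
otherwise both claims are trivial. Fix a smooth $\chi:\R\to[0,1]$ with $\chi=0$ on
$(-\infty,1/2]$, $\chi=1$ on $[1,\infty)$, and $|\chi'|\le3$.

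(a) Apply Proposition~\ref{P:smooth} with the weight $\chi$, with $U=0$, and with
$\eta=4C_1b$. Its right side is at most $C_1b+\kappa/2$. Since
$\ell_{x-\eta,\eta}\le\one_{(-\infty,x]}\le\ell_{x,\eta}$, we obtain
\[
|\PP(T\le x)-\Phi(x)|\le\eta+\PP(V<1)+C_1b+\kappa/2,\qquad|x|\le b^{-1/2}.
\]
By monotonicity and the inequality $1-\Phi(b^{-1/2})\le b$, this holds for all $x$
after adding $b$ to the right side. Take the supremum and solve for $\kappa$.

(b) For $|x|\le b^{-1/2}$, apply Proposition~\ref{P:smooth} with the weight
$\chi\omega$ and with $\eta=b$. Its right side is at most $C_1(b+2\kappa)$.
Removing $\chi$ costs at most $\PP(V<1)$. Replacing $\ell_{x,b}$ by the indicator
costs at most $\PP(x<T\le x+b)+b\le2b+2\kappa$. For $|x|>b^{-1/2}$, we have directly
$\E|\one\{T\le x\}-\Phi(x)|\le2b+\kappa$. In both cases the claim follows from (a).
\end{proof}

When the summands have a common law, the error can be bounded in terms of that law
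alone.

\begin{corollary}\label{C:marginal}
Suppose that the $D_j$ are identically distributed. For $2<p\le\infty$ and
$\epsilon>0$,
\[
\kappa\le C\Bigl\{\frac{\|D_1\|_p}{\epsilon}\,N^{1/p-1/2}
+\PP(|D_1|<\epsilon)\Bigr\}.
\]
\end{corollary}

\begin{proof}
Take $b=N^{1/p}\|D_1\|_p$ and $\lambda^2=N\epsilon^2/2$. If $V<\lambda^2$, then
more than half of the $|D_j|$ are smaller than $\epsilon$. By Markov's inequality,
this has probability at most $2\PP(|D_1|<\epsilon)$.
\end{proof}

\subsection*{Comparison with martingale bounds}

For a martingale with total conditional variance $\langle S\rangle$, Fan and Shao
\cite{FanShao} prove that, for $p>1$,
\[
\kappa\le C_p\Bigl(\sum_j\E|D_j|^{2p}+\E|\langle S\rangle-1|^p\Bigr)^{1/(2p+1)}.
\]
This is informative only when $\langle S\rangle$ is concentrated. The classical
limit theorem with a random variance \cite[Theorem 3.2]{HallHeyde} assumes nested
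filtrations and convergence of $V$ in probability, and it does not cover a variance
that is generated along with the sum. Proposition~\ref{P:onesided} below shows that
normality can then fail. Even for bounded differences and deterministic
$\langle S\rangle$, the optimal rate for standardized martingales is
$N^{-1/2}\log N$ \cite{Bolthausen}. For bounded incremental variables with $V\ge cN$,
Theorem~\ref{T:main} gives $N^{-1/2}$, however much $V$ fluctuates.

\subsection*{Relation to conditionally centered fields}

The closest precedent known to us is the theorem of Comets and Jan\v zura
\cite{CJ}, who use Stein's method to obtain self-normalized normal limits for
conditionally centered random fields without mixing. Their summands depend on a
fixed neighborhood, whereas uniformity in the neighborhood is the point here. The
general scheme of Proposition~\ref{P:smooth} is that of approximate Stein couplings
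\cite{ChenRollin}, and closing the estimate by solving for $\kappa$ is a standard
device \cite{CGS}. The additional ingredient is Lemma~\ref{L:key}. It was suggested
by a principle from communication complexity \cite{CR}: a small amount of
information about each of two random vectors says little about their inner product.

\section{Applications: Calibrating Sliding-Window Tests}

In this section, the window sizes, the functions and the law of the sample may all
depend on $n$.

\subsection{Combining window sizes}

The sum of squares at one window size can be strongly dependent on the statistic at
a smaller size. The self-normalized statistics nevertheless separate.

\begin{proposition}\label{P:joint}
Fix $d$, and consider incremental statistics at sizes $2\le k_1<\cdots<k_d\le n$,
each satisfying \eqref{E:M}. Denote their associated quantities by
$S_i,V_i,T_i,b_i$. Suppose that, for some constants $\lambda_i$ depending on $n$,
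we have $b_i/\lambda_i\to0$ and $\log(V_i/\lambda_i^2)$ is bounded in probability.
Then
\[
(T_1,\ldots,T_d)\Rightarrow N(0,I_d),\qquad\sum_{i=1}^dT_i^2\Rightarrow\chi_d^2 .
\]
\end{proposition}

\begin{proof}
Rescale so that $\lambda_i=1$. With $\lambda=\sqrt{b_i}$, the bound in
Theorem~\ref{T:main} tends to zero for each $i$. Hence $T_i\Rightarrow Z$, and the
vector $G=(S_i,V_i)_{i<d}$ is tight. Every linear form in $G$ is a shorter-window
sum relative to $k_d$. By Theorem~\ref{T:main}(b), every subsequential limit of
$(T_d,G)$ therefore has its first coordinate independent of the others. The vector
$(T_1,\ldots,T_{d-1})$ is a function of $G$ that is continuous almost everywhere for
each such limit. The result follows by induction on $d$.
\end{proof}

\subsection{Deterministic normalization}

For i.i.d.\ data and $f\in\mathcal L_1$, the tests of \cite{A1} divide $S$ by
$\sqrt N\,\|f\|_2$. The next result gives their behavior for arbitrary window sizes.

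\begin{proposition}\label{P:mixture}
Scale the incremental variables so that $\E V=1$, and assume the Lindeberg condition
$\sum_j\E[D_j^2\one\{|D_j|>\epsilon\}]\to0$ for every $\epsilon>0$. Along any
subsequence on which $V\Rightarrow\mathcal V$, we have
\[
(S,V)\Rightarrow(\sqrt{\mathcal V}\,Z,\ \mathcal V),
\]
with $Z$ independent of $\mathcal V$. In particular, $S\Rightarrow Z$ if and only
if $V\to1$ in probability.
\end{proposition}

\begin{proof}
The Lindeberg condition allows us to take $b\to0$ in \eqref{E:b}, and it implies
$\E\max_jD_j^2\to0$. Since $\E S^2=\E V=1$, the pair $(S,V)$ is tight. Let
$(\mathcal S,\mathcal V)$ be a subsequential limit.

A smooth function $\omega$ with compact support in $(0,\infty)$ becomes a constant
multiple of a weight after a change of scale. Proposition~\ref{P:smooth}, with
$x,\eta$ fixed and $\kappa\le1$, thus gives
\[
\E\bigl[\bigl(\ell_{x,\eta}(\mathcal S/\sqrt{\mathcal V})
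-\E\ell_{x,\eta}(Z)\bigr)\omega(\mathcal V)\bigr]=0 .
\]
Hence, on $\{\mathcal V>0\}$, the conditional law of $\mathcal S$ given $\mathcal V$
is $N(0,\mathcal V)$.

Next, stop the forward martingale when its sum of squares first exceeds $\epsilon$.
This gives $\E[S^2\one\{V<\epsilon\}]\le\epsilon+\E\max_jD_j^2$, so $\mathcal S=0$
on $\{\mathcal V=0\}$. The last assertion follows from
$\E e^{\ii t\mathcal S}=\E e^{-t^2\mathcal V/2}$ and the uniqueness of Laplace
transforms.
\end{proof}

\subsection{Polynomial correlation statistics}

For i.i.d.\ $N(0,1)$ data, the incremental correlation functions of \cite{A1} are
\[
g_1(x_1,\ldots,x_k)=x_1x_k\,e_{l-2}(x_2,\ldots,x_{k-1}),
\]
where $e_{l-2}$ is the elementary symmetric polynomial of degree $l-2$. Take $l=3$
and $k/N\to\theta\in(0,\infty)$. After scaling so that $\E V=1$,
\[
V=\frac1N\sum_jX_j^2X_{j^*}^2Z_j^2,\qquad
Z_j=\frac{X_{j+1}+\cdots+X_{j^*-1}}{\sqrt{k-2}} .
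\]
Replace $X_{j^*}^2$ by $1$, and then $X_j^2$ by $1$. Each step changes $V$ by a sum
of orthogonal terms of total $L^2$ norm $O(N^{-1/2})$. Donsker's theorem then yields
\[
V\Rightarrow\frac1\theta\int_0^1(B_{t+\theta}-B_t)^2\,dt,
\]
where $B$ is a standard Brownian motion. The Lindeberg condition holds because the
law of $X_jX_{j^*}Z_j$ is fixed. By Proposition~\ref{P:mixture}, the deterministic
normalization has a nonnormal limit in this regime. Self-normalization corrects
this for every degree.

\begin{corollary}
For i.i.d.\ $N(0,1)$ data and any nonzero polynomial $f\in\mathcal L_1$ of degree at
most $l$, we have $\kappa\le C_lN^{-1/(4l+4)}$, where $C_l$ depends only on $l$.
\end{corollary}

\begin{proof}
Let $\|f\|_2=1$. Gaussian hypercontractivity \cite[Chapter 5]{JansonBook} gives
$\|f\|_4\le3^{l/2}$, and the Carbery--Wright inequality \cite{CW} gives
$\PP(|f(Y_1)|<\epsilon)\le Cl\epsilon^{1/l}$. Apply Corollary~\ref{C:marginal} with
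$p=4$ and $\epsilon=N^{-l/(4l+4)}$.
\end{proof}

\subsection{Markov null hypotheses}

Suppose that the null hypothesis specifies a Markov chain of order at most $k-2$.
For a window function $\phi$ with $|\phi|\le1$, form the projection of
\cite[Proposition 3.10]{A2},
\[
D_j=\phi(Y_j)-\E[\phi(Y_j)\mid X_j,M_j]-\E[\phi(Y_j)\mid M_j,X_{j^*}]
+\E[\phi(Y_j)\mid M_j].
\]
These variables are incremental by \eqref{E:M}, and we may take $b=4$.
Theorem~\ref{T:main} shows that $T\Rightarrow Z$ under the single condition that
$V\to\infty$ in probability. The chain may be transient, null recurrent or
inhomogeneous, and $V$ need not have a deterministic rate of growth.

\section{Sharpness}

Both constructions in this section use i.i.d.\ observations and a single window
function.

\subsection{The exact worst-case rate}

For $2<p\le\infty$, let $\kappa_p(N)$ be the supremum of $\kappa$, for $N$ windows,
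over all $k\ge2$, all laws of an i.i.d.\ sample, and all $f\in\mathcal L_1$ with
$|f|\ge1$ and $\|f\|_p\le4$. If the \emph{summands} were i.i.d., the error would be
$O(N^{-1/2})$ for every $p\ge3$ \cite{BG}. Long windows lead to a different rate.

\begin{theorem}\label{T:sharp}
For each $2<p\le\infty$ and all sufficiently large $N$,
\[
c\,N^{1/p-1/2}\le\kappa_p(N)\le C\,N^{1/p-1/2}.
\]
\end{theorem}

\begin{proof}
The upper bound is Corollary~\ref{C:marginal} with $\epsilon=1$. For $p=\infty$,
take fair signs and $f=x_1x_2$. Then $T$ has an atom of size at least $cN^{-1/2}$.

Let $p<\infty$. We construct rare large summands whose endpoint signs affect the
variances of the other summands. Let $\varepsilon_i,\varepsilon_i'$ be fair signs,
and let $\beta_i$ be Bernoulli variables with mean $1/N$, all independent, for
$i\in\mathbb Z$. Call $i$ \emph{marked} if $\beta_i=1$. Put
\[
k=2N+1,\qquad X_t=(\varepsilon_t,\beta_{t-N},\varepsilon'_{t-2N}),\qquad a=N^{1/p}.
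\]
Let $j^+$ be the first marked index in $(j,j+N)$, and let $j^-$ be the last marked
index in $(j-N,j)$. Define
\[
D_j=c_j\varepsilon_j\varepsilon_j',\qquad
c_j=\begin{cases}a,&j\text{ marked},\\
(3+\varepsilon_{j^+}+\varepsilon'_{j^-})^{1/2},&\text{otherwise},\end{cases}
\]
where a sign is omitted if its index does not exist. The coefficient $c_j$ is a
fixed function of $M_j$, while $\varepsilon_j$ and $\varepsilon_j'$ are coordinates
of $X_j$ and $X_{j^*}$. Thus $D_j=f(Y_j)$ with $f\in\mathcal L_1$, $|f|\ge1$ and
$\|f\|_p\le1+\sqrt5$.

Let $J$ be the set of marked indices in $[1,N]$, and put
\[
\Gamma=a\sum_{i\in J}\varepsilon_i\varepsilon_i',\qquad
V_0=\sum_{j\in[1,N]\setminus J}c_j^2,\qquad\Omega=\{|J|\le N/2\}.
\]
We have $\PP(\Omega^c)\le2/N$ and $\E|J|^3\le5$, and $N/2\le V_0\le5N$ on $\Omega$.
Condition on all marks and on both signs of every marked index. Then $S-\Gamma$ is a
sum of independent signs with bounded coefficients and variance $V_0$. The classical
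Berry--Esseen theorem, followed by the expansion
$\Phi(-z)=\frac12-z/\sqrt{2\pi}+O(|z|^3)$, gives
\begin{equation}\label{E:bias}
\frac12-\PP(T\le0)=\frac{\E[\Gamma V_0^{-1/2}\one_\Omega]}{\sqrt{2\pi}}
+O\bigl(N^{-1/2}+a^3N^{-3/2}\bigr).
\end{equation}

Now fix marks for which $\Omega$ holds, an index $i\in J$, and all signs other than
$\varepsilon_i,\varepsilon_i'$. Then $V_0=v+n_i\varepsilon_i+n_i'\varepsilon_i'$ for
a fixed $v$, where $n_i$ and $n_i'$ count the unmarked $j\in[1,N]$ with $j^+=i$ and
$j^-=i$, respectively. The conditional mean of
$\varepsilon_i\varepsilon_i'V_0^{-1/2}$ is
\[
\frac14\int_{-n_i}^{n_i}\int_{-n_i'}^{n_i'}\frac34(v+s+t)^{-5/2}\,dt\,ds
\ \ge\ \frac34\,n_in_i'\,(5N)^{-5/2}\ \ge\ 0 .
\]
The event $J=\{i\}$ has probability at least $1/(eN)$, and on it $n_i=i-1$ and
$n_i'=N-i$. Therefore
\[
\E[\Gamma V_0^{-1/2}\one_\Omega]\ge caN^{-7/2}\sum_{i=1}^N(i-1)(N-i)\ge caN^{-1/2}.
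\]
Since $a\to\infty$ and $aN^{-1/2}\to0$, this term dominates the error in
\eqref{E:bias}.
\end{proof}

\subsection{The role of the two endpoints}

The next example differs from an incremental function only by a centered function
of its last argument.

\begin{proposition}\label{P:onesided}
There are i.i.d.\ observations and window functions $f$, with $k=N+1$ and
$1\le|f|\le4$, such that $f$ integrates to zero in its last argument but $T$ does not
converge in law to $Z$.
\end{proposition}

\begin{proof}
Let $N$ be even, and let $X_t=(\varepsilon_t,\varepsilon_t')$ consist of independent
fair signs. Put
\[
D_j=\varepsilon_{j+N}+c_j\varepsilon_j'\varepsilon_{j+N}',
\]
where $c_j=3$ if $\varepsilon_{j+1}+\cdots+\varepsilon_{j+N-1}>0$, and $c_j=2$
otherwise. These are forward martingale differences and $V\ge N$, so $\E T^2\le16$.
It is therefore enough to show that $\limsup\E T<0$.

Let $V_0=\sum_j(1+c_j^2)$. Then $\|V-V_0\|_2\le6\sqrt N$ and $\|S\|_2\le4\sqrt N$.
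Since $V_0\ge N$ does not involve the signs $\varepsilon'_t$,
\[
\E T=\E[SV_0^{-1/2}]+O(N^{-1/2})
=\sum_{j=1}^N\E[\varepsilon_{j+N}V_0^{-1/2}]+O(N^{-1/2}).
\]
The sign $\varepsilon_{j+N}$ lies in the interior of $N-j$ windows. Changing it from
$-1$ to $1$ never decreases a coefficient. It increases the coefficient of each of
these windows with probability at least $cN^{-1/2}$, namely when the other $N-2$
interior signs sum to zero. As $V_0\le10N$, it follows that
\[
\E[\varepsilon_{j+N}V_0^{-1/2}]\le-cN^{-3/2}(N-j)N^{-1/2}.
\]
Summing over $j$ gives $\E T\le-c+O(N^{-1/2})$.
\end{proof}

\section{Concluding Remarks}

The two centering conditions that define the incremental subspace were introduced
to describe covariances. They also determine the approximate null distribution of
the self-normalized statistic, at every window size and under every Markov law of
order at most $k-2$.

Two questions remain open here. First, our centering is exact, so it requires
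knowledge of the relevant conditional means. Forward and backward regressions are
estimated in the Markov tests of \cite{Shi}, under mixing assumptions, and it would
be useful to know how much estimation error Theorem~\ref{T:main} tolerates without
them. Second, Proposition~\ref{P:joint} treats a fixed number of window sizes. A
data-driven choice among a growing number of sizes would call for moderate deviation
estimates that are likewise uniform in $k$.

\appendix
\section{Fourier estimate for the Stein solution}\label{S:app}

\begin{proof}[Proof of Lemma~\ref{L:fourier}]
Put $\bar y=\max(1,|y|)$. Since $|\psi_y(w)|\le\min(1,1/|w|)$, we have
$\|\psi_y\|_2\le2$. The function $\psi_y$ is unimodal, so its total variation is at
most $2/\bar y$. Its second distributional derivative is $q_y$ minus the unit mass at
$y$, which has total variation $2$. Together with \eqref{E:q} and $\int q_y=1$, these
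facts give
\begin{equation}\label{E:hat}
|\widehat\psi_y(t)|\le2\min\Bigl(\frac1{\bar y|t|},\frac1{t^2}\Bigr),\qquad
\|q_y\|_2^2\le2\bar y .
\end{equation}

Choose a smooth function $\rho$, supported in $[1/8,2]$, with
$\sum_{m\ge0}\rho(4^{-m}v)=1$ for $v\ge1/2$. The functions
$\rho_m(v)=\rho(v)\omega(4^mv)$ and their first derivatives are uniformly bounded,
and
\[
h_y(s,v)=\sum_{m\ge0}2^{-m}H_m(2^{-m}s,4^{-m}v),\qquad
H_m(s,v)=\rho_m(v)v^{-1/2}\psi_y(s/\sqrt v).
\]
Dilations preserve $\|\cdot\|_{\mathbb A}$, and each $H=H_m$ is continuous and square
integrable. By Fourier inversion, it is enough to show that $\|\widehat H\|_1\le C$.

Let $\alpha(t)$ and $\gamma(t)$ be the $L^2(d\tau)$ norms of $\widehat H(t,\tau)$
and $\tau\widehat H(t,\tau)$. The Fourier transform of $H$ in $s$ alone is
$\rho_m(v)\widehat\psi_y(t\sqrt v)$. By Plancherel's theorem and \eqref{E:hat},
\[
\alpha(t)\le C\min\Bigl(\frac1{\bar y|t|},\frac1{t^2}\Bigr),\qquad\text{so}\qquad
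\int\alpha(t)^{2/3}\,dt\le C\bar y^{-1/3}.
\]
Next,
$\partial_vH=\rho_m'v^{-1/2}\psi_y(s/\sqrt v)-\frac12\rho_mv^{-3/2}q_y(s/\sqrt v)$,
and therefore
\[
\int\gamma(t)^2\,dt\le C\|\partial_vH\|_2^2\le C\bar y .
\]
Splitting the $\tau$-integral at $|\tau|=\gamma(t)/\alpha(t)$ and applying the
Cauchy--Schwarz inequality to each part gives Carlson's inequality,
$\int|\widehat H(t,\tau)|\,d\tau\le C\sqrt{\alpha(t)\gamma(t)}$. By H\"older's
inequality,
\[
\|\widehat H\|_1\le C\Bigl(\int\alpha^{2/3}\Bigr)^{3/4}\Bigl(\int\gamma^2\Bigr)^{1/4}
\le C\,\bar y^{-1/4}\,\bar y^{1/4}=C .\qedhere
\]
\end{proof}

\end{document}
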